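\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp lower bound on the mixing time of\\ i.i.d.\ plane rotations on $SO(N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a random walk on $SO(N)$ by i.i.d.\ plane rotations, with any joint law of the plane and the angle $\theta$, needs at least $N(\log N-\cO(1))/(2\E(1-\cos\theta))$ steps to mix in total variation. For a fixed angle law and odd $N$, this matches to within $\cO(N)$ the upper bound of Hough and Jiang for the Rosenthal walk, whose planes are uniform. No invariance or reversibility is assumed. In place of characters we use a new Berry--Esseen bound for linear statistics of products of independent orthogonal matrices that vary in low rank. It is uniform in the dimension and in the number of factors. Some restriction on the rank is needed: for $N$ a power of a fixed integer $b\ge6$, we construct symmetric walks with steps of rank at most $2N/b$ that mix in a time depending only on $b$, but need at least $\log_bN$ steps once they are uniformized or interleaved with a fixed rotation.
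\end{abstract}

Let $N\ge3$, and let $X_t=S_1\cdots S_t$ be the random walk on $SO(N)$ whose steps are independent with law $\mu$. Write $U$ for the Haar measure, $\|\mu-\nu\|_{\TV}=\sup_B|\mu(B)-\nu(B)|$, and $\tmix(\mu,\epsilon)$ for the first $t$ with $\|\mu^{*t}-U\|_{\TV}\le\epsilon$. A \emph{plane rotation} turns one two-plane by an angle $\theta\in[0,\pi]$ and fixes its orthogonal complement. If $\mu$ is carried by plane rotations, put
\begin{align*}
\kappa=\E\Tr(I-S_1)=2\,\E(1-\cos\theta).
\end{align*}
The \emph{uniformization} $\mu^\natural$ is the law of $hS_1h^{-1}$, where $h$ is an independent Haar element. For plane rotations it is the generalized Rosenthal walk with the same angle law as $\mu$.

Rosenthal \cite{Rosenthal} found the mixing time of $\mu^\natural$ for $\theta=\pi$. Jiang \cite{Jiang} gave the bound $\cO(N^3)$ for a uniform angle, and recorded $N\log N$ as the conjectured order. Hough and Jiang \cite[Theorem 1.1]{HJ} then proved that, for each fixed angle law $\xi\ne\delta_0$ and each $\epsilon\in(0,1)$,
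\begin{align}\label{eq:HJ}
\tmix(\mu^\natural,\epsilon)=\frac{N\log N}{\kappa}+\cO_{\xi,\epsilon}(N)\qquad(N\text{ odd},\ N\to\infty).
\end{align}
So the analysis of the uniformized walk is sharp. We ask whether the walk itself can be improved, by drawing the planes from another law, correlating them with the angles, or giving up reversibility. It turns out that none of this gains more than the error term in \eqref{eq:HJ}. Throughout, $C$ denotes an absolute constant that may change from line to line.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability measure on the plane rotations in $SO(N)$ with $\kappa>0$. For $c\ge0$ and every integer $0\le t\le N(\log N-c)/\kappa$,
\begin{align*}
\|\mu^{*t}-U\|_{\TV}\ge1-Ce^{-c/3}.
\end{align*}
\end{theorem}

In $\cL^2$ it is elementary that uniformization can only help. If a Fourier coefficient of $\mu$ is a $d\times d$ matrix $A$ with eigenvalues $\lambda_i$, then
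\begin{align*}
d\Tr\big(A^t(A^t)^*\big)\ge d\sum_i|\lambda_i|^{2t}\ge d^2\,|\Tr A/d|^{2t},
\end{align*}
so $\|\mu^{*t}-U\|_2\ge\|(\mu^\natural)^{*t}-U\|_2$ by Plancherel's theorem. This gives no lower bound in total variation. In fact Section~\ref{sec:example} shows that, for general $\mu$, the corresponding comparison of total variation mixing times fails by an unbounded factor.

We derive Theorem~\ref{thm:main} from a result in which the steps need not have the same law. For matrices let $\ip AB=\Tr A^TB$, and let $|A|$, $\|A\|$ and $\|A\|_*$ be the Hilbert--Schmidt norm, the operator norm and the sum of the singular values. Let $S_1,\ldots,S_t$ be independent random elements of $O(N)$, and let $(S_k')$ be an independent copy of this sequence. For an integer $r\ge1$, we call $X=S_1\cdots S_t$ a \emph{product of width $r$} if $\rank(S_k-S_k')\le r$ almost surely for every $k$. A product of independent plane rotations has width $4$, and deterministic factors may be inserted freely.

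\begin{theorem}\label{thm:general}
Let $X$ be a product of width $r$ in $O(N)$, $N\ge3$, with any number of factors.
\begin{enumerate}[(a)]
\item If $\|M\|\le1$ and $T=\ip MX$ has variance $\sigma^2>0$, then
\begin{align*}
\sup_x\big|\PP(T-\E T\le\sigma x)-\Phi(x)\big|\le C(r/\sigma)^{2/5},
\end{align*}
where $\Phi$ is the standard normal distribution function.
\item If $\E X\ne0$, then $\|\mathrm{Law}(X)-U\|_{\TV}\ge1-C\big(r/\|\E X\|_*\big)^{1/3}$.
\end{enumerate}
\end{theorem}

Part (a) says that a linear statistic of large variance is necessarily spread out. Its mean therefore cannot come from a rare event, and this will give (b) with no estimate of the variance. Normal approximation is known for linear statistics of a Haar matrix, see Meckes \cite{Meckes}. There the variance is at most $1$ in our normalization, whereas (a) is informative when $\sigma$ is much larger than $r$.

We prove (a) now, by showing that the quadratic variation of the Doob martingale of $T$ is concentrated. Put $X_k=S_1\cdots S_k$, and let $\E_k$ denote conditional expectation given $S_1,\ldots,S_k$. If $Y_k$ is a function of $S_1,\ldots,S_k$, then $Y_k'$ denotes the same function with $S_k$ replaced by $S_k'$. Let $\Pi_k$ be the orthogonal projection onto the range of $X_{k-1}(S_k-S_k')$. The first lemma makes no assumption on ranks.

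\begin{lemma}\label{lem:key}
Let $S_1,\ldots,S_t$ be independent random orthogonal transformations of a finite-dimensional Euclidean space. Fix vectors $a,v$ with $|v|=1$, and put $F_k=\E_k\ip a{X_tv}^2$. Then $F_k=F_k'$ whenever $\Pi_ka=0$, and, with the convention $0/0=0$,
\begin{align*}
\sum_{k=1}^t\E\,\frac{(F_k-F_k')^2}{|\Pi_ka|^2}\le CF_0.
\end{align*}
\end{lemma}

\begin{proof}
We have $F_k=\ip a{H_ka}$, where $H_k=\E_k[X_tvv^TX_t^T]$ is a martingale of positive semidefinite matrices of trace one. By independence $H_k=X_kK_kX_k^T$ for a deterministic matrix $K_k$. Hence
\begin{align}\label{eq:conj}
H_k'=O_kH_kO_k^T,\qquad O_k=X_{k-1}S_k'S_k^TX_{k-1}^T.
\end{align}
The matrix $O_k$ is orthogonal and $O_k-I$ has the same range as $\Pi_k$. So $O_k$ and $O_k^T$ are the identity on $\ker\Pi_k$.

\emph{A dyadic decomposition.} For $h\in[0,1]$ set
\begin{align*}
f_0(h)=h,\qquad f_j(h)=\frac h{h+2^{1-j}}\quad(j\ge1),\qquad \phi_j=f_jf_{j+1}\quad(j\ge0).
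\end{align*}
Then $0\le f_j(h)\le\min(1,2^jh)$. Each product $\phi_j$ is also a linear combination of its two factors:
\begin{align}\label{eq:linear}
\phi_0=f_0-f_1,\qquad \phi_j=2f_j-f_{j+1}\quad(j\ge1).
\end{align}
Telescoping gives $h=\sum_{j\ge0}2^{-j}\phi_j(h)$, uniformly on $[0,1]$. Therefore
\begin{align}\label{eq:decomp}
F_k-F_k'=\sum_{j\ge0}2^{-j}\Delta_{j,k},\qquad
\Delta_{j,k}=\ip a{(\phi_j(H_k)-\phi_j(H_k'))a}.
\end{align}

\emph{Square functions.} Let $D_{j,k}=f_j(H_k)-f_j(H_{k-1})$. We claim that, in the semidefinite order,
\begin{align}\label{eq:square}
\sum_k\E D_{j,k}^2\preceq2^jH_0.
\end{align}
For $j=0$ the sum is $\E H_t^2-H_0^2\preceq\E H_t=H_0$. For $j\ge1$ put $\tau=2^{1-j}$, $\Gamma=H_k-H_{k-1}$, $P=(H_k+\tau I)^{-1}$ and $P_0=(H_{k-1}+\tau I)^{-1}$. The resolvent identity $P_0-P=P\Gamma P_0=P_0\Gamma P$ gives
\begin{align*}
D_{j,k}&=\tau P\Gamma P_0=\tau P_0\Gamma P_0-\tau P_0\Gamma P\Gamma P_0,\\
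D_{j,k}^2&=\tau^2P_0\Gamma P^2\Gamma P_0\preceq\tau P_0\Gamma P\Gamma P_0,
\end{align*}
where we used $\tau P^2\preceq P$. Since $\E_{k-1}\Gamma=0$, it follows that $\E D_{j,k}^2\preceq-\E D_{j,k}$. The right side sums over $k$ to $f_j(H_0)-\E f_j(H_t)\preceq2^jH_0$, which proves \eqref{eq:square}.

Now define, with each sum taken over $i\in\{j,j+1\}$,
\begin{align*}
\alpha_{j,k}&=\sum_i\big(|D_{i,k}a|+|D_{i,k}'a|\big),\\
\delta_{j,k}&=\sum_i\big(\|D_{i,k}\|+\|D_{i,k}'\|\big),\\
\eta_{j,k}&=\sum_i|f_i(H_{k-1})a|.
\end{align*}
Note that $\delta_{j,k}\le4$, and that $D_{i,k}'$ has the law of $D_{i,k}$. We have
\begin{align}\label{eq:three}
\sum_k\E\alpha_{j,k}^2\le C2^jF_0,\qquad
\sum_k\E\delta_{j,k}^2\le C2^j,\qquad
\max_k\E\eta_{j,k}^2\le C2^jF_0.
\end{align}
The first bound comes from evaluating \eqref{eq:square} at $a$, and the second from taking its trace. The third follows from $f_i(h)^2\le2^ih$ and $\E H_{k-1}=H_0$. Furthermore
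\begin{align*}
\|D_{i,k}\|=\|S_kf_i(K_k)S_k^T-f_i(K_{k-1})\|.
\end{align*}
Thus $\delta_{j,k}$ is a function of $(S_k,S_k')$, and it is independent of $\eta_{j,k}$.

\emph{Two bounds on each piece.} Fix $j,k$ and drop them from $\Delta,\alpha,\delta,\eta,\Pi$. Let $p=|\Pi a|$ and $B=\phi_j(H_k)-\phi_j(H_k')$. By \eqref{eq:conj} we have $(I-\Pi)B(I-\Pi)=0$, and so
\begin{align*}
\Delta=2\ip{\Pi a}{Ba}-\ip{\Pi a}{B\Pi a}.
\end{align*}
By \eqref{eq:linear}, $|Ba|\le2\alpha$ and $\|B\|\le2\delta$. Hence
\begin{align}\label{eq:first}
|\Delta|\le4p\alpha+2p^2\delta.
\end{align}
On the other hand, with $u_i=f_i(H_{k-1})a$, the product form of $\phi_j$ gives
\begin{align*}
\Delta=\ip{u_j+D_{j,k}a}{u_{j+1}+D_{j+1,k}a}-\ip{u_j+D_{j,k}'a}{u_{j+1}+D_{j+1,k}'a}.
\end{align*}
The term $\ip{u_j}{u_{j+1}}$ cancels, so
\begin{align}\label{eq:second}
|\Delta|\le\eta\alpha+\alpha^2.
\end{align}
For nonnegative numbers, $\min(x+y,z)\le x+\sqrt{yz}$. Applying this to \eqref{eq:first} and \eqref{eq:second}, and using $\delta\le4$, we obtain
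\begin{align}\label{eq:piece}
|\Delta_{j,k}|\le|\Pi_ka|\,Z_{j,k},\qquad
Z_{j,k}=7\alpha_{j,k}+(2\delta_{j,k}\eta_{j,k}\alpha_{j,k})^{1/2}.
\end{align}
In particular $F_k=F_k'$ if $\Pi_ka=0$.

\emph{Summation.} By Cauchy--Schwarz, independence and \eqref{eq:three},
\begin{align*}
\sum_k\E[\delta_{j,k}\eta_{j,k}\alpha_{j,k}]
\le\Big(\sum_k\E\delta_{j,k}^2\,\E\eta_{j,k}^2\Big)^{1/2}\Big(\sum_k\E\alpha_{j,k}^2\Big)^{1/2}
\le C2^{3j/2}F_0.
\end{align*}
Thus $\sum_k\E Z_{j,k}^2\le C2^{3j/2}F_0$. Finally \eqref{eq:decomp}, \eqref{eq:piece} and Minkowski's inequality give
\begin{align*}
\Big(\sum_k\E\,\frac{(F_k-F_k')^2}{|\Pi_ka|^2}\Big)^{1/2}
\le\sum_{j\ge0}2^{-j}\Big(\sum_k\E Z_{j,k}^2\Big)^{1/2}
\le CF_0^{1/2}\sum_{j\ge0}2^{-j/4},
\end{align*}
and the last series converges.
\end{proof}

The denominator $|\Pi_ka|^2$ allows us to add up many squared matrix coefficients at a cost that depends only on the rank of $\Pi_k$.

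\begin{lemma}\label{lem:qv}
In the setting of Theorem~\ref{thm:general}(a), let $d_k=\E_kT-\E_{k-1}T$ and $V=\sum_k\E_{k-1}d_k^2$. Then $|d_k|\le2r$, $\E V=\sigma^2$, and $\Var V\le Cr^2\sigma^2$.
\end{lemma}

\begin{proof}
We may assume $r\le N$. Put $A_k=\E S_k$ and $W_k=M(A_{k+1}\cdots A_t)^T$. Then $\|W_k\|\le1$, $W_{k-1}=W_kA_k^T$, and $\E_kT=\ip{W_k}{X_k}$. Consequently
\begin{align*}
d_k=\E_k\ip{W_k}{X_{k-1}(S_k-S_k')}.
\end{align*}
Since $\|S_k-S_k'\|_*\le2r$, we get $|d_k|\le2r$. The identity $\E V=\sigma^2$ is the orthogonality of martingale increments.

Let $\rho_s$ be the law of $W_s(S_s-S_s')^T/\sqrt2$. It is a deterministic measure on matrices of rank at most $r$. A variance is half the mean square difference of two independent copies, so
\begin{align}\label{eq:V}
V=\sum_{s=1}^t\int\ip G{X_{s-1}}^2\,\rho_s(dG).
\end{align}
Moreover
\begin{align*}
\int GG^T\rho_s(dG)=W_s(I-A_s^TA_s)W_s^T=W_sW_s^T-W_{s-1}W_{s-1}^T.
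\end{align*}
Summing over $s$ gives
\begin{align}\label{eq:frame}
\sum_s\int GG^T\rho_s(dG)\preceq MM^T\preceq I.
\end{align}

Fix $s$ and a matrix $G$ of rank at most $r$. Let $F_k^{s,G}=\E_k\ip G{X_{s-1}}^2$ and $\Delta_k^{s,G}=F_k^{s,G}-(F_k^{s,G})'$; the latter vanishes for $k\ge s$. Choose an $N\times r$ matrix $Q$ with orthonormal columns such that $G=GQQ^T$. Then $\ip G{X_{s-1}}=\ip a{X_{s-1}v}$, where $a=\sqrt r\,GQ$ and $v=Q/\sqrt r$. Apply Lemma~\ref{lem:key} to $S_1,\ldots,S_{s-1}$, acting on $\R^{N\times r}$ by left multiplication. The projection in that lemma is left multiplication by $\Pi_k$, and $|\Pi_ka|^2=r|\Pi_kG|^2$. So $\Delta_k^{s,G}=0$ when $\Pi_kG=0$, and
\begin{align}\label{eq:oneG}
\sum_k\E\,\frac{(\Delta_k^{s,G})^2}{|\Pi_kG|^2}\le Cr\,\E\ip G{X_{s-1}}^2.
\end{align}

Now let $V_k=\E_kV$. By \eqref{eq:V} and Cauchy--Schwarz,
\begin{align*}
(V_k-V_k')^2\le\Big(\sum_s\int|\Pi_kG|^2\rho_s(dG)\Big)
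\Big(\sum_s\int\frac{(\Delta_k^{s,G})^2}{|\Pi_kG|^2}\,\rho_s(dG)\Big).
\end{align*}
By \eqref{eq:frame} the first factor is at most $\Tr\Pi_k\le r$. Taking expectations and using \eqref{eq:oneG},
\begin{align*}
\Var V=\frac12\sum_k\E(V_k-V_k')^2\le Cr^2\sum_s\int\E\ip G{X_{s-1}}^2\rho_s(dG)=Cr^2\sigma^2,
\end{align*}
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We use the inequality of Heyde and Brown \cite{HB}; see also \cite[Theorem 1]{Haeusler}. For martingale differences $d_1,\ldots,d_t$ with $\sum_k\E d_k^2=\sigma^2>0$ and predictable quadratic variation $V$, it states that
\begin{align*}
\sup_x\Big|\PP\Big(\sum_kd_k\le\sigma x\Big)-\Phi(x)\Big|
\le C\Big(\frac{\sum_k\E d_k^4+\E(V-\sigma^2)^2}{\sigma^4}\Big)^{1/5}.
\end{align*}
By Lemma~\ref{lem:qv}, each of the two terms in the numerator is at most $Cr^2\sigma^2$.
\end{proof}

\section{Lower bound on the mixing time for an arbitrary law of planes}

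The lower bound in \eqref{eq:HJ} goes back to Rosenthal \cite{Rosenthal}. He computes the variance of $\Tr X_t$ with characters and applies Chebyshev's inequality. Without invariance one can still bound the variance through the increments, as in Wilson's method \cite{Wilson}: \eqref{eq:V} and \eqref{eq:frame} give $\sigma^2\le rN$. But the mean must then exceed $\sqrt N$, which yields only half the constant of Theorem~\ref{thm:main}. We know of no earlier bound with the full constant for general laws of planes.

The variance can indeed be large. Take Kac's walk, with coordinate planes and uniform angles. There $\E[S_1\otimes S_1]$ is an average of orthogonal projections, and it has the eigenvalue $1-1/(N-1)$ on the traceless diagonal matrices. At $t\approx\frac12N(\log N-c)$, with $c$ fixed, the trace thus has bounded mean and a second moment of order at least $\sqrt N$. For this particular walk a dimension count gives a lower bound of order $N^2$; see \cite{PS,Liu,Jiang26} for recent upper bounds. A general plane carries $2N-4$ parameters, however, and counting dimensions then gives only order $N$.

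The next lemma handles all sizes of the variance.

\begin{lemma}\label{lem:small}
Let $X$ be a product of width $r$, let $\|M\|\le1$, and put $T=\ip MX$. If $u>0$ and $|\E T|\ge ur$, then $\PP(|T|\le\sqrt u)\le Cu^{-1/3}$.
\end{lemma}

\begin{proof}
We may assume $u\ge4$, so that $\sqrt u\le ur/2$. Let $\sigma^2=\Var T$.
\begin{itemize}
\item Regime 1: $\sigma\le ru^{5/6}$. By Chebyshev's inequality the probability is at most $4\sigma^2/(ur)^2\le4u^{-1/3}$.
\item Regime 2: $\sigma>ru^{5/6}$. A normal law of variance $\sigma^2$ gives mass at most $\sqrt u/\sigma$ to any interval of length $2\sqrt u$. By Theorem~\ref{thm:general}(a), the probability is at most $\sqrt u/\sigma+C(r/\sigma)^{2/5}\le Cu^{-1/3}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
For $N\ge3$ and $\|M\|\le1$, Schur orthogonality gives $\int\ip Mx^2\,U(dx)=|M|^2/N\le1$. Hence
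\begin{align}\label{eq:haar}
U\{x:|\ip Mx|\le\sqrt u\}\ge1-1/u.
\end{align}
By the polar decomposition there is an orthogonal $M$ with $\ip M{\E X}=\|\E X\|_*$. Take $u=\|\E X\|_*/r$, which we may assume to be at least $1$, and compare \eqref{eq:haar} with Lemma~\ref{lem:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A=\E S_1$ have complex eigenvalues $\lambda_1,\ldots,\lambda_N$. The norm $\|\cdot\|_*$ dominates the sum of the moduli of the diagonal entries in any orthonormal basis of $\mathbb C^N$. Take a basis in which $A$ is triangular. By convexity, for $t\ge1$,
\begin{align*}
\|\E X_t\|_*=\|A^t\|_*\ge\sum_i|\lambda_i|^t\ge N\,|\Tr A/N|^t.
\end{align*}
So for every $\mu$ carried by $\{S:\rank(S-I)\le q\}$ with $\Tr A\ne0$, Theorem~\ref{thm:general}(b) with $r=2q$ yields
\begin{align}\label{eq:rankq}
\|\mu^{*t}-U\|_{\TV}\ge1-C\Big(\frac q{N\,|\Tr A/N|^t}\Big)^{1/3}.
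\end{align}

For plane rotations $q=2$ and $\Tr A=N-\kappa$, with $\kappa\le4$. The hypothesis forces $c\le\log N$, so after enlarging $C$ we may assume $N\ge8$. The case $t=0$ is trivial. Since $\log(1-x)\ge-x-x^2$ on $[0,1/2]$,
\begin{align*}
N(1-\kappa/N)^t\ge N\exp\big(-(\log N-c)(1+\kappa/N)\big)\ge e^{c-4(\log N)/N}\ge e^{c-2}.
\end{align*}
Substituting this in \eqref{eq:rankq} finishes the proof.
\end{proof}

Together with known upper bounds, this determines the best possible mixing time.

\begin{corollary}\label{cor:best}
Fix $\epsilon\in(0,1)$ and let $N\to\infty$.
\begin{enumerate}[(a)]
\item Fix a law $\xi\ne\delta_0$ on $[0,\pi]$, and let $N$ be odd. The infimum of $\tmix(\mu,\epsilon)$ over all laws of plane rotations whose angle has law $\xi$ is $N\log N/\kappa+\cO_{\xi,\epsilon}(N)$. For a uniform angle it is $\frac12N\log N+\cO_\epsilon(N)$.
\item For odd $N$, the infimum over all laws of plane rotations is $\frac14N\log N+\cO_\epsilon(N)$.
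\item Let $\gamma_N\in SO(N)\setminus\{I\}$ satisfy $\rank(\gamma_N-I)=N^{o(1)}$, with $N$ of either parity. The infimum over all laws on the conjugacy class of $\gamma_N$ is $(1+o(1))t_N$, where $t_N=\log N/\log(N/\Tr\gamma_N)$.
\end{enumerate}
In each case a conjugation-invariant law attains the infimum up to the stated error.
\end{corollary}

\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:main} and \eqref{eq:HJ}, because $\kappa=2$ for a uniform angle and $\kappa\le4$ always, with equality for $\theta=\pi$.

For (c), fix $c\in(0,1)$. If $t\le(1-c)t_N$, then $N(\Tr\gamma_N/N)^t\ge N^c$, so the right side of \eqref{eq:rankq} tends to $1$. The upper bound is due to Avni, Glazer, Keevash and Lifshitz \cite[Theorem 1.4(1)]{AGKL}. They show that, for noncentral $\gamma_N$ with $|\Tr\gamma_N|=N^{1-o(1)}$, the walk generated by the invariant law on the class has $\cL^2$ distance tending to $0$ at time $\lceil(1+c)t_N\rceil$. Their hypotheses hold here since $\Tr\gamma_N\ge N-2\rank(\gamma_N-I)$.
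\end{proof}

\section{Examples limiting the lower bound and the censoring inequality}\label{sec:example}

All our examples use the subgroup algorithm of Diaconis and Shahshahani \cite{DS}. For $1\le i<N$ let $y_i$ be independent uniform unit vectors in the span of $e_i,\ldots,e_N$. Let $R_i$ be the rotation of the plane spanned by $e_i,y_i$ that takes $e_i$ to $y_i$, and put $R_N=I$. By downward induction, $R_i\cdots R_N$ is Haar distributed on the subgroup fixing $e_1,\ldots,e_{i-1}$. In particular $N-1$ independent plane rotations can produce $U$ exactly. So in Theorem~\ref{thm:main} the assumption of a common law cannot be dropped.

The scale $r$ for $\|\E X\|_*$ in Theorem~\ref{thm:general}(b) is also the right one. For $1\le q\le N-2$, let $S_1$ equal $R_1\cdots R_q$ with probability $1-\epsilon$, and $I$ otherwise. Then $X=S_1R_{q+1}\cdots R_N$ has width $r=4q$. Its law is within $\epsilon$ of $U$, and yet $\|\E X\|_*=\epsilon r/4$.

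The last example shows that the uniformized walk need not be the fastest when the steps have large rank. It also bears on the censoring inequality of \cite[Lemma 1.1]{Jiang}, by which extra steps inserted in a conjugation-invariant walk cannot increase the $\cL^2$ distance. That inequality remains true for symmetric $\mu$, by H\"older's inequality for Schatten norms applied to each Fourier coefficient. It also remains true in total variation for invariant $\mu$, since the extra steps commute to the end. The two extensions cannot be combined. For related questions on finite groups, see \cite{Ganapathy} on inserted steps and \cite{HK} on changes of generators.

\begin{theorem}\label{thm:example}
Fix an integer $b\ge6$, and let $N=b^m$ with $m\ge2$. There are $g\in SO(N)$ and a symmetric probability measure $\mu$ on $\{S\in SO(N):\rank(S-I)\le2N/b\}$ such that
\begin{align}\label{eq:fast}
\|\mu^{*t}-U\|_{\TV}\le\big(1-(2b)^{-b}\big)^{\lfloor t/b\rfloor}\qquad\text{for all }t,
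\end{align}
whereas, as $m=\log_bN\to\infty$,
\begin{align*}
\|(\mu*\delta_g)^{*m}-U\|_{\TV}\to1,\qquad\|(\mu^\natural)^{*m}-U\|_{\TV}\to1.
\end{align*}
\end{theorem}

\begin{proof}
Cut $\{1,\ldots,N\}$ into $b$ consecutive blocks of size $n=N/b$. Let $L_j$ be the product of the $R_i$ over block $j$, in increasing order. Then $\rank(L_j-I)\le2n$, and hence $\Tr L_j\ge N-4n$. A step of $\mu$ chooses a uniform label $(j,\pm)$ and applies a fresh copy of $L_j^{\pm1}$. A given run of $b$ steps has the labels $(1,+),\ldots,(b,+)$ with probability $(2b)^{-b}$. Conditionally on a label sequence containing such a run, the product has law $U$. This proves \eqref{eq:fast}.

Next we compute the means. The matrix $\E R_i$ fixes $e_1,\ldots,e_{i-1}$, and for $i<N$ it annihilates $e_i$. It commutes with every orthogonal transformation of the span of $e_{i+1},\ldots,e_N$, so it acts on that span as a scalar. For $i=N-1$ the scalar is $0$, because $R_{N-1}$ is uniform on a copy of $SO(2)$. It follows that $\E L_j$ is diagonal, vanishes on block $j$, and is constant on every other block. Identify $\R^N$ with $(\R^b)^{\otimes m}$, the first factor indexing the blocks. Then
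\begin{align*}
\E L_j^{\pm1}=\Lambda_j\otimes I_n,\qquad\Lambda_j\text{ diagonal},\qquad\Tr\Lambda_j\ge b-4.
\end{align*}

Let $g$ be the permutation matrix that moves each tensor factor cyclically to the next position. If its determinant is $-1$, change the sign of one column; this does not alter how $g$ conjugates diagonal matrices. The product $Y=S_1gS_2g\cdots S_mg$ has law $(\mu*\delta_g)^{*m}$, and
\begin{align*}
Yg^{-m}=S_1(gS_2g^{-1})\cdots(g^{m-1}S_mg^{1-m}).
\end{align*}
Condition on the labels $(j_s,\pm)$. The mean of $Yg^{-m}$ is then $\Lambda_{j_1}\otimes\cdots\otimes\Lambda_{j_m}$, so $\ip{g^m}Y$ has mean at least $(b-4)^m$. Under this conditioning $Y$ is a product of independent plane rotations and constants, and so has width $4$. Apply Lemma~\ref{lem:small} with $u=(b-4)^m/4$ and average over the labels. We get $\PP(|\ip{g^m}Y|\le\sqrt u)\to0$. Comparison with \eqref{eq:haar} proves the first limit.

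Finally let $Z=\prod_{s=1}^mh_sS_sh_s^{-1}$, with independent Haar elements $h_s$, and condition on $S_1,\ldots,S_m$. By Schur's lemma the mean of $\Tr Z$ is
\begin{align*}
N\prod_{s=1}^m\frac{\Tr S_s}N\ge N(1-4/b)^m=(b-4)^m.
\end{align*}
A function on $SO(N)$ that is $\ell$-Lipschitz for the Hilbert--Schmidt norm has Haar variance at most $C\ell^2/N$ \cite[Chapter 5]{MeckesBook}. Since $\Tr Z$ is $2\sqrt N$-Lipschitz in each $h_s$, the Efron--Stein inequality bounds its conditional variance by $Cm$. Hence $\Tr Z\ge(b-4)^m/2$ with probability tending to $1$. Now \eqref{eq:haar} with $M=I$ proves the second limit.
\end{proof}

To sum up, uniformization is optimal up to $\cO(N)$ steps for plane rotations with a fixed angle law in odd dimension. It is optimal to first order on every conjugacy class of rank $N^{o(1)}$. For general steps of rank proportional to $N$ it can cost a factor of order at least $\log N$. For steps of rank $N^a$ with $0<a<1$, the bound \eqref{eq:rankq} loses a factor $1-a$ in the time, and we do not know whether that loss is real.

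\section{Acknowledgement}
The comparison of a walk with its uniformized variant, and the censoring question, were suggested by \cite{Jiang}. The use of the trace as a test function for these walks is Rosenthal's, and the variance estimate by resampling one step is in the manner of Efron and Stein. The upper bounds in Corollary~\ref{cor:best} are entirely those of \cite{Rosenthal}, \cite{HJ} and \cite{AGKL}.

\end{document}
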